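# A Short Proof of the Convergence Rate of Gradient Descent for Neural Networks via Forward Expansion and Path Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Mu and Klabjan that gradient descent on an $L$-layer feedforward network drives the minimum squared gradient norm to zero at rate $O(1/T^{1/L})$, whatever the width, depth, data or initialization. We keep their assumptions and their exact learning rate. One forward induction bounds the size, increment and linearization error of each layer by $B$, $\delta B$ and $(\delta B)^2$, which gives the classical descent inequality. The rate then follows from a single observation: while the gradient norm is at least $\varepsilon$, the iterates travel a distance of at most $2\mathcal L(W_0)/\varepsilon$. The proof gives explicit constants and also applies to vector outputs.

## 1 Introduction

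The textbook analysis of gradient descent needs a globally Lipschitz gradient, which the loss of a neural network generally lacks. Its curvature can grow with the weights, and the weights can grow without bound during training. A learning rate that shrinks with the weights restores descent, but one must then show that it does not shrink too fast.

Mu & Klabjan (2026b) accomplished this for general feedforward networks with smooth activations. They bound the difference of the backpropagated gradients at two arbitrary points by a polynomial in the norms of both points. They integrate this bound into a descent lemma with terms up to order $2L$. Finally, they show by induction over time that $\|W_T\|^{2L-2}=O(T^{(L-1)/L})$.

We show that all three steps can be avoided. Descent requires only the error of the linear approximation at the current iterate, and only over a short step. This error can be bounded during the forward pass. The rate requires only a bound on the weights in terms of the smallest gradient seen so far, and the descent inequality supplies that bound in one line.

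This paper makes two contributions.

- We prove the theorem of Mu & Klabjan (2026b) in full from two short lemmas. The proof uses no backpropagation formula, no comparison of gradients at two points and no growth recursion for the iterates.
- The same argument gives an explicit bound, covers multi-class cross-entropy, and improves $O(1/T^{1/L})$ to $o(1/T^{1/L})$ on each fixed problem.

## 2 Related Work

**Comparison with Mu & Klabjan (2026b).** The theorem, the setting and the learning rate are theirs, and their proof is the only earlier one we know. We also keep two of their devices. One is to read the layers off a single parameter through linear contractions. The other is to bound the derivative of the sample loss by the square root of its value, a standard self-bounding property (Srebro et al., 2010). Appendix A compares the proofs step by step.

**Local smoothness of neural networks.** Layerwise induction is a familiar tool. Herrera et al. (2020) use a forward recursion to bound the Lipschitz constants of a network and its gradient on bounded parameter sets. Wang (2026) derives a polynomial smoothness condition layer by layer. Our induction instead follows a Taylor remainder, with the perturbation measured relative to the parameter norm, so that one geometric sequence controls every quantity. Checking that a step stays where a local quadratic bound holds is standard under generalized smoothness (Zhang et al., 2020; Li et al., 2023).

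**Controlling the trajectory.** For low-rank adaptation (LoRA), a two-layer problem, Mu & Klabjan (2026a) proved the rate $O(1/\log T)$, and Wang, Liu & Lui (2026) improved it to $O(1/\sqrt T)$. Both works bound the parameter norm as a function of time. We instead bound the length of the path by the decrease in the loss. That idea is classical in Łojasiewicz-type arguments (Absil et al., 2005), although no Łojasiewicz inequality is needed here.

## 3 Setup

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\odot$ for the entrywise product. Fix a depth $L\ge2$, widths $d_0,\dots,d_L$ with maximum $d_{max}$, and inputs $x_1,\dots,x_n\in\mathbb R^{d_0}$. Put
$$c_x=\max\{1,\max_i\|x_i\|_\infty\},\qquad a=c_xd_{max}^{1/2}.$$
Then $\|x_i\|\le a$ and $a\ge d_{max}^{1/2}\ge1$.

The parameter $W$ lies in a finite-dimensional Euclidean space. Layer $\ell$ has weight matrix $E_\ell[W]\in\mathbb R^{d_\ell\times d_{\ell-1}}$, where $E_\ell$ is linear and $\|E_\ell[W]\|\le\|W\|$. In a standard network, $E_\ell$ extracts the $\ell$th diagonal block of a matrix $W$. Shared weights are also allowed. On input $x_i$, the network computes
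$$h_0(W)=x_i,\qquad h_\ell(W)=\sigma_\ell\big(E_\ell[W]\,h_{\ell-1}(W)\big),\qquad F_i(W)=h_L(W),$$
with each $\sigma_\ell$ acting entrywise. The training loss is
$$\mathcal L(W)=\frac1n\sum_{i=1}^nJ_i(F_i(W)).$$

**Assumption 3.1.** Each $\sigma_\ell:\mathbb R\to\mathbb R$ is differentiable, and there is $c\ge1$ such that for all $\ell$ and all real $s,s'$,
$$|\sigma_\ell(s)|\le c(1+|s|),\qquad|\sigma_\ell'(s)|\le c,\qquad|\sigma_\ell'(s)-\sigma_\ell'(s')|\le c|s-s'|.$$

**Assumption 3.2.** Each $J_i:\mathbb R^{d_L}\to[0,\infty)$ has a $c_J$-Lipschitz gradient, where $c_J\ge1$.

The setting of Mu & Klabjan (2026b) is the case $d_L=1$, with $c$ equal to their $c_{max}$. Allowing $d_L>1$ admits multi-class cross-entropy, which they left for future work. That loss has Hessian $\operatorname{diag}(p)-pp^T$ for a probability vector $p$, so it satisfies Assumption 3.2 with $c_J=1$.

We run gradient descent with their learning rate:
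$$W_{t+1}=W_t-\eta_t\nabla\mathcal L(W_t),\qquad\eta_t=\eta(W_t),\tag{1}$$
$$\eta(W)=\frac1{\rho\,(1+\mathcal L(W)^{1/2})\sum_{j=0}^{2L-2}\|W\|^j},\qquad\rho=2^{2L+3}c_Ja^2c^{3L}L^5.\tag{2}$$
The sum in (2) enters only through the inequalities
$$m^{2L-2}\le\sum_{j=0}^{2L-2}\|W\|^j\le(2L-1)\,m^{2L-2},\qquad\text{where } m=\max\{1,\|W\|\}.\tag{3}$$

## 4 Analyses

We first linearize the network at a point, then deduce descent, and then read off the rate. Complete proofs are in Appendix B.

Fix a point $W$ and a perturbation $U$. For a differentiable function $\phi$ of the parameter, let $\partial_U\phi$ be its derivative at $W$ along $U$. Define its *increment* and its *remainder* by
$$\Delta\phi=\phi(W+U)-\phi(W),\qquad\mathcal R\phi=\Delta\phi-\partial_U\phi.$$

Suppose the relative size $\delta=2\|U\|/m$ of the perturbation is at most $1$. If a layer has size, increment and remainder at most $B$, $\delta B$ and $(\delta B)^2$, with $B\ge a$, then the next layer obeys the same bounds with $2cmB$ in place of $B$. Applying this $L$ times gives the first lemma.

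**Lemma 4.1.** *Let $m=\max\{1,\|W\|\}$ and $G=2a(2c)^Lm^{L-1}$. If $\|U\|\le m/2$, then for every $i$,*
$$\|\Delta F_i\|\le G\|U\|,\qquad\|\mathcal RF_i\|\le G^2\|U\|^2.$$

The factor $G^2$ explains the exponent $2L-2$ in (2). The learning rate is small enough to keep the step within the range of Lemma 4.1, so the usual quadratic argument applies.

**Lemma 4.2.** *For every $W$ and every $0<\gamma\le\eta(W)$,*
$$\mathcal L\big(W-\gamma\nabla\mathcal L(W)\big)\le\mathcal L(W)-\frac\gamma2\|\nabla\mathcal L(W)\|^2.$$

Summing over the iterations gives $\sum_t\eta_t\|\nabla\mathcal L(W_t)\|^2\le2\mathcal L(W_0)$, and we use this bound twice. While the gradient norms are at least a small $\varepsilon$, it limits the path length to $O(1/\varepsilon)$, so the learning rates are $\Omega(\varepsilon^{2L-2})$. Each term of the sum is then $\Omega(\varepsilon^{2L})$, so there can be only $O(\varepsilon^{-2L})$ such steps. The theorem makes this count explicit.

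**Theorem 4.3.** *Under Assumptions 3.1 and 3.2, run (1)–(2) from any $W_0$. Put*
$$D=2\mathcal L(W_0),\qquad A=(2L-1)\,\rho\,(1+\mathcal L(W_0)^{1/2}),\qquad m_0=\max\{1,\|W_0\|\}.$$
*Then for every $T\ge1$,*
$$\min_{0\le t<T}\|\nabla\mathcal L(W_t)\|^2\le\max\left\{\frac{AD(2m_0)^{2L-2}}T,\ \left(\frac{AD(2D)^{2L-2}}T\right)^{1/L}\right\}=O\!\left(\frac1{T^{1/L}}\right).\tag{4}$$

This contains Theorem 4.8 of Mu & Klabjan (2026b), including its dependence on the problem. The constant is at most polynomial in $c_J,c_x,d_{max},c,\mathcal L(W_0)$ and $\|W_0\|$, and at most exponential in $L$. Part (b) of the following corollary recovers their result for bounded iterates.

**Corollary 4.4.** *(a) In Theorem 4.3, for a fixed problem and initialization, $\min_{t<T}\|\nabla\mathcal L(W_t)\|^2=o(1/T^{1/L})$.*

*(b) Suppose instead that gradient descent uses the constant learning rate $\gamma=\big[\rho(1+\mathcal L(W_0)^{1/2})\sum_{j=0}^{2L-2}r^j\big]^{-1}$ and that $\|W_t\|\le r$ for all $t$. Then $\min_{t<T}\|\nabla\mathcal L(W_t)\|^2\le2\mathcal L(W_0)/(\gamma T)$.*

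## 5 Conclusion

The rate $O(1/T^{1/L})$ rests on two facts. The linearization error of the network at parameter norm $m$ is $O(m^{2L-2}\|U\|^2)$, and gradient descent meets a gradient of norm below $\varepsilon$ within distance $O(1/\varepsilon)$ of its start. By Corollary 4.4(a), no single problem attains this rate asymptotically. We do not settle whether the exponent is sharp when the problem may depend on $T$.

## 6 AI Use Statement

This paper, including its proofs, was produced by an AI system.

## A Further Comparison with Mu & Klabjan (2026b)

| Step | Mu & Klabjan (2026b) | This paper |
|---|---|---|
| Network | Backpropagation formula, five layerwise lemmas, and up to fivefold sums in two norms | One forward induction with one geometric sequence |
| Descent | Global two-point gradient bound, integrated into $2L-1$ error terms | One quadratic error term |
| Rate | Binomial expansion of $\lVert W_{t+1}\rVert^{2L-2}$, weighted Cauchy–Schwarz, induction over time, and a $p$-series | Triangle inequality and two cases |

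Their two-point bound, *double polynomial smoothness*, is of independent interest. We neither use it nor reprove it.

## B Proofs

### B.1 Helper Inequalities

If a real function $\psi$ has a $\beta$-Lipschitz gradient, then integrating along a segment gives the standard bound
$$|\psi(v+y)-\psi(v)-\langle\nabla\psi(v),y\rangle|\le\tfrac\beta2\|y\|^2.\tag{5}$$
Taking $\psi=J_i\ge0$ and $y=-\nabla J_i(v)/c_J$ yields
$$\|\nabla J_i(v)\|^2\le2c_JJ_i(v).\tag{6}$$
Applying (5) to $\sigma_\ell$ in each coordinate and using $(\sum_jy_j^4)^{1/2}\le\|y\|^2$ yields, for vectors $z$ and $y$,
$$\|\sigma_\ell(z+y)-\sigma_\ell(z)-\sigma_\ell'(z)\odot y\|\le\tfrac c2\|y\|^2.\tag{7}$$

### B.2 Proof of Lemma 4.1

Each $h_\ell$ is continuously differentiable by the chain rule. Functions written without an argument are evaluated at $W$. Let $\delta=2\|U\|/m\le1$ and $B_\ell=a(2cm)^\ell$. We show by induction on $\ell$ that
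$$\|h_\ell\|\le B_\ell,\qquad\|\Delta h_\ell\|\le\delta B_\ell,\qquad\|\mathcal Rh_\ell\|\le(\delta B_\ell)^2.\tag{8}$$
The lemma is the case $\ell=L$, because $\delta B_L=G\|U\|$. The case $\ell=0$ holds because $h_0=x_i$ is constant and has norm at most $a$.

Suppose (8) holds for $h=h_{\ell-1}$ with $B=B_{\ell-1}$. Write $w=E_\ell[W]$ and $u=E_\ell[U]$, so that $\|w\|\le m$ and $\|u\|\le\delta m/2$. The preactivation $z=E_\ell[\cdot]\,h(\cdot)$ satisfies
$$\Delta z=w\,\Delta h+u(h+\Delta h),\qquad\partial_Uz=w\,\partial_Uh+uh,\qquad\mathcal Rz=w\,\mathcal Rh+u\,\Delta h.$$
Hence $\|z\|\le mB$ and, since $\delta\le1$ and $m,B\ge1$,
$$\|\Delta z\|\le m\,\delta B+\tfrac{\delta m}2\cdot2B=2\delta mB,\qquad\|\mathcal Rz\|\le m(\delta B)^2+\tfrac{\delta m}2\cdot\delta B\le2(\delta mB)^2.$$

Now apply the activation. Since $\partial_Uh_\ell=\sigma_\ell'(z)\odot\partial_Uz$, we have
$$\mathcal Rh_\ell=\big[\sigma_\ell(z+\Delta z)-\sigma_\ell(z)-\sigma_\ell'(z)\odot\Delta z\big]+\sigma_\ell'(z)\odot\mathcal Rz.$$
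Assumption 3.1, inequality (7) and $d_\ell^{1/2}\le B$ then give
$$\begin{aligned}
\|h_\ell\|&\le c\,(d_\ell^{1/2}+\|z\|)\le2cmB=B_\ell,\\
\|\Delta h_\ell\|&\le c\,\|\Delta z\|\le2c\,\delta mB=\delta B_\ell,\\
\|\mathcal Rh_\ell\|&\le\tfrac c2\|\Delta z\|^2+c\,\|\mathcal Rz\|\le c\,(2\delta mB)^2\le(\delta B_\ell)^2.
\end{aligned}$$
This proves (8). ∎

### B.3 Proof of Lemma 4.2

With $m$ and $G$ as in Lemma 4.1, put
$$g=\nabla\mathcal L(W),\qquad p_i=\nabla J_i(F_i(W)),\qquad q=\frac1n\sum_i\|p_i\|,\qquad K=(c_J+2q)G^2.$$

*The learning rate is at most $1/K$.* By (6), $q^2\le\frac1n\sum_i\|p_i\|^2\le2c_J\mathcal L(W)$. Therefore
$$K\le3c_J\big(1+\mathcal L(W)^{1/2}\big)\cdot2^{2L+2}a^2c^{2L}m^{2L-2}\le\frac1{\eta(W)}\le\frac1\gamma,$$
where the middle inequality uses (2), (3) and $3\le2c^LL^5$.

*The step is short.* For any $V$, apply the first bound of Lemma 4.1 to $sV$, divide by $s$, and let $s\downarrow0$. This gives $\|\partial_VF_i\|\le G\|V\|$. By the chain rule,
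$$\langle g,V\rangle=\frac1n\sum_i\langle p_i,\partial_VF_i\rangle\le qG\|V\|.$$
Thus $\|g\|\le qG\le K/2$, as $G\ge1$. The step $U=-\gamma g$ therefore has $\|U\|\le1/2\le m/2$.

*The loss decreases.* By (5), the identity $\Delta F_i=\partial_UF_i+\mathcal RF_i$ and Lemma 4.1,
$$\begin{aligned}
\mathcal L(W+U)-\mathcal L(W)&\le\frac1n\sum_i\Big(\langle p_i,\partial_UF_i+\mathcal RF_i\rangle+\frac{c_J}2\|\Delta F_i\|^2\Big)\\
&\le\langle g,U\rangle+\frac K2\|U\|^2=-\gamma\Big(1-\frac{K\gamma}2\Big)\|g\|^2\le-\frac\gamma2\|g\|^2.
\end{aligned}$$
This is the claim. ∎

### B.4 Proof of Theorem 4.3

Write $g_t=\nabla\mathcal L(W_t)$ and $\varepsilon=\min_{t<T}\|g_t\|$. We may assume $\varepsilon>0$. By Lemma 4.2, the loss is nonincreasing along the iterates. Telescoping and using $\mathcal L\ge0$ gives
$$\sum_{t\ge0}\eta_t\|g_t\|^2\le D.\tag{9}$$
For $t<T$ we have $\|g_t\|\le\|g_t\|^2/\varepsilon$, so the path has length
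$$\sum_{t<T}\|W_{t+1}-W_t\|=\sum_{t<T}\eta_t\|g_t\|\le D/\varepsilon.$$
Hence $\max\{1,\|W_t\|\}\le m_0+D/\varepsilon$ for $t<T$. By (2), (3) and $\mathcal L(W_t)\le\mathcal L(W_0)$, it follows that $1/\eta_t\le A(m_0+D/\varepsilon)^{2L-2}$. Substituting this into (9) gives
$$T\varepsilon^2\le AD\,(m_0+D/\varepsilon)^{2L-2}.$$
If $D/\varepsilon\le m_0$, then $T\varepsilon^2\le AD(2m_0)^{2L-2}$. Otherwise $m_0+D/\varepsilon\le2D/\varepsilon$, and $T\varepsilon^{2L}\le AD(2D)^{2L-2}$. In both cases (4) holds. ∎

### B.5 Proof of Corollary 4.4

(a) The proof of Theorem 4.3 uses $D$ only through (9). It therefore applies to the iterates from any time $s$ onward, with the same $A$, with $\max\{1,\|W_s\|\}$ in place of $m_0$, and with the tail $D_s=\sum_{t\ge s}\eta_t\|g_t\|^2$ in place of $D$. Use (4) for $T-s$ steps and let $T\to\infty$. Since $L\ge2$, the first term of the maximum is $o(1/T^{1/L})$, so
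$$\limsup_{T\to\infty}\ T^{1/L}\min_{t<T}\|g_t\|^2\le\big(AD_s(2D_s)^{2L-2}\big)^{1/L}.$$
By (9), $D_s\to0$ as $s\to\infty$, so the left side is zero.

(b) If $\mathcal L(W_t)\le\mathcal L(W_0)$, then $\gamma\le\eta(W_t)$, and Lemma 4.2 applies at step $t$. By induction it applies at every step. Telescoping gives $\gamma\sum_{t<T}\|\nabla\mathcal L(W_t)\|^2\le2\mathcal L(W_0)$. ∎
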